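# A few aligned samples decide the uniform and robust error of noiseless kernel interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

On quasi-uniform designs, interpolation of noiseless data remains optimal when the kernel is smoother than the target. On i.i.d. designs, the known upper and lower bounds on its uniform error differ by a power of the sample size. We determine the exponents of the uniform, $L^p$ and adversarial errors for Matérn-type Gaussian targets of smoothness $s$ in every dimension $d\ge2$. The exponents are exact whenever the kernel smoothness $\nu>\max(1,s)$ is an integer or satisfies $\lfloor\nu\rfloor\ge 2s+1$, and we give two-sided bounds otherwise. The uniform error always misses the optimal rate polynomially. For every $\nu\ge2$, it vanishes if $s>2d/(4d-1)$ and diverges if $s<2d/(4d-1)$. The main tool is a volume inequality which shows that random points are most likely to destabilize interpolation by lining up along a short smooth arc.

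## 1 Introduction

When observations are exact, it is customary to fit them exactly. Kernel interpolation, also called kriging or ridgeless regression, is a standard way to build surrogates for simulators and a standard model for learning curves. Its user must choose the smoothness $\nu$ of the kernel without knowing the smoothness $s$ of the target.

Existing theory suggests that choosing $\nu$ too large is harmless. For a Gaussian target observed at $n$ quasi-uniform points in dimension $d$, every $\nu\ge s$ gives the optimal error $n^{-s/d}$ in every $L^p$ norm, up to a logarithm when $p=\infty$ [13]. Spigler, Geiger and Wyart [11] derived the corresponding mean squared error on a lattice and conjectured that random samples behave in the same way.

Random samples, however, contain tight clusters, and the available bounds pay for them through the smallest distance between two samples. For i.i.d. designs, the bounds of Tuo and Wang [13] place the uniform error between $n^{-s/d}$ and $n^{(\nu-2s)/d}$, up to subpolynomial factors. This leaves the rate undetermined. For $\nu\ge2s$ it does not even decide whether the error tends to zero. The question matters whenever the test input is chosen by an optimizer or an adversary, since either may find the places where the error is largest.

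In this paper, we show that neither bound gives the true rate. Under the conditions stated in the abstract, the uniform error is
$$
n^{-s/d+1/\kappa+o(1)},\qquad \kappa=\min_{m\in\mathbb N,\ s<m\le\nu}\frac{m+(d-1)m(m+1)/2}{m-s}.
$$
The same number $\kappa$ governs all $L^p$ and adversarial errors. For example, take a planar target with exponential covariance and a Matérn-$5/2$ kernel. The root mean squared error decays like $n^{-1/4}$, while the uniform error grows like $n^{1/20}$.

Section 2 defines the model and the risks. Section 3 states the rates, and Section 4 presents the geometric result behind them. The proofs are in the appendix.

## 2 Learning framework

### 2.1 Problem setting

Let $d\ge2$ and $\Omega=[0,1]^d$. The design $X=\{x_1,\dots,x_n\}$ is drawn i.i.d. from a density on $\Omega$ that is bounded above and away from zero.

The target $Z$ is a continuous, centered, stationary Gaussian field on $\mathbb R^d$, independent of $X$. We observe $Z(x_1),\dots,Z(x_n)$ without noise. The learner uses a stationary kernel $K$. As in [13], we assume only that the two spectral densities satisfy
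$$
S_Z(\omega)\asymp(1+|\omega|^2)^{-s-d/2},\qquad S_K(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}.
$$
Matérn covariances are the main example. Throughout, $s>0$ and $\nu>\max(1,s)$.

We write $Y_n\le n^{a+o(1)}$ if $\mathbb P(Y_n\le n^{a+\eta})\to1$ for every $\eta>0$, and similarly for lower bounds. Probabilities are over both $X$ and $Z$.

### 2.2 Standard and robust risk

For $1\le p\le\infty$ and $\epsilon\ge0$, define
$$
R_{p,\epsilon}(g)=\Big\|\,x\mapsto\sup_{x'\in\Omega,\ |x'-x|\le\epsilon}|g(x')-Z(x')|\,\Big\|_{L^p(\Omega)}.
$$
Then $R_{p,0}$ is the standard $L^p$ error and $R_{\infty,0}$ is the uniform error. For $\epsilon>0$, an adversary may move the test point. The prediction is compared with the truth at the moved point, as in the error-region risk of [2], so the target itself has zero risk.

We consider radii $\epsilon=n^{-\beta/d}$ with $\beta\in[0,1]$. We also allow $\epsilon=0$, in which case we set $\beta=1$.

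## 3 Min-norm interpolation in robust kernel regression

### 3.1 Interpolating and regularized estimator

Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space (RKHS) of $K$. For a continuous function $f$, set
$$
If=\arg\min\{\|g\|_K: g=f\text{ on }X\},\qquad
I_\lambda f=\arg\min_g\sum_{i=1}^n(g(x_i)-f(x_i))^2+\lambda\|g\|_K^2 .
$$
Both maps are linear. The interpolator is $IZ$ and the ridge estimator is $I_\lambda Z$.

### 3.2 Exact exponents in noiseless kernel regression

For $\mu\ge0$ and $m=\lceil\mu\rceil$, define
$$
\varphi(\mu)=\mu+(d-1)\sum_{j\ge0}(\mu-j)_+,\qquad
\psi(\mu)=m+(d-1)\Big(\frac{m(m-1)}2+\mu\Big).
$$
At an integer $m$, both equal $m+(d-1)m(m+1)/2$. Put
$$
\kappa=\min_{s<\mu\le\nu}\frac{\varphi(\mu)}{\mu-s},\qquad
\kappa'=\inf_{s<\mu\le\nu,\ \mu\ge1}\frac{\psi(\mu)}{\mu-s},\qquad
e(q)=\max\Big\{\frac{1-\beta}{q},\ \frac1q-\frac\beta p\Big\}.
$$
Since $\varphi(\mu)\ge d\mu$, we have $\kappa>d\ge2$.

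**Theorem 1.** For all $p\in[1,\infty]$ and $\beta\in[0,1]$,
$$
n^{-s/d+e(\kappa')-o(1)}\ \le\ R_{p,\epsilon}(IZ)\ \le\ n^{-s/d+e(\kappa)+o(1)} .
$$
If the minimum defining $\kappa$ is attained at an integer, then $\kappa'=\kappa$ and the bounds match. This holds when $\nu$ is an integer and when $\lfloor\nu\rfloor\ge2s+1$.

The two bounds are proved in Appendices C and D. To see the last assertions, note that $\psi\ge\varphi$, with equality at integers. Since $\varphi$ is linear between integers, the minimum is attained at an integer or at $\nu$. If $m=\lfloor\nu\rfloor\ge2s+1$, then $m-s\ge(m+1)/2$, so
$$
\big(1+(d-1)(m+1)\big)(m-s)\ge\varphi(m).
$$
The first factor is the slope of $\varphi$ on $[m,m+1]$. Hence $\varphi(\mu)/(\mu-s)$ is nondecreasing on $[m,\nu]$.

**Corollary 2.**

1. For $p\le\kappa$, and in particular for $p=2$, the standard error is $R_{p,0}(IZ)=n^{-s/d+o(1)}$.
2. For every $\nu>\max(1,s)$, the uniform error exceeds $n^{-s/d}$ by a positive power of $n$.
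3. Let $\nu\ge2$. In probability, the uniform error tends to zero if $s>\frac{2d}{4d-1}$ and to infinity if $s<\frac{2d}{4d-1}$.

*Proof.* The first two parts are immediate. For the third, the exponent $-s/d+1/\kappa$ is negative if $s(\varphi(\mu)+d)>d\mu$ for all $\mu\in(s,\nu]$. The convex function $\varphi$ has value $3d-1$ at $\mu=2$, with one-sided slopes $2d-1$ and $3d-2$. Thus $\varphi(\mu)+d\ge(2d-\frac12)\mu$, which gives convergence. Taking $\mu=2$ gives $1/\kappa'\ge(2-s)/(3d-1)$, and this exceeds $s/d$ when $s<2d/(4d-1)$. ∎

The table shows exponents of $n$ for $d=2$ and $\nu=4$. The middle three columns are the same for all $\nu\ge4$.

| $s$ | $\kappa$ | $L^2$ error | Uniform error | Uniform upper bound of [13] |
|---|---|---|---|---|
| $1/4$ | $8/3$ | $-1/8$ | $1/4$ | $7/4$ |
| $1/2$ | $10/3$ | $-1/4$ | $1/20$ | $3/2$ |
| $1$ | $9/2$ | $-1/2$ | $-5/18$ | $1$ |
| $3/2$ | $28/5$ | $-3/4$ | $-4/7$ | $1/2$ |

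When the bounds match and $\epsilon\ge n^{-1/d}$, the robust error $R_{2,\epsilon}$ exceeds the standard error by the factor $(n\epsilon^d)^{1/\kappa}n^{o(1)}$. A small ridge removes this loss. The following statement is a routine consequence of sampling inequalities [14], and we include it for comparison.

**Proposition 3.** For $\lambda=n^{-2\nu/d}$, we have $R_{p,\epsilon}(I_\lambda Z)\le n^{-s/d+o(1)}$ for all $p$ and $\epsilon$.

### 3.3 Intuitive explanation and discussion

This subsection is informal. Measure lengths in units of $n^{-1/d}$ and values in units of $n^{-s/d}$. Suppose that $m+1$ samples lie on a smooth arc of length $\delta\ll1$, where $s<m<\nu$. The $m$-th divided difference of the target along the arc has size $\delta^{s-m}$. The interpolator must reproduce it, and the cheapest way is to follow a polynomial of degree $m$ over a region of unit size. This creates an error of size $\delta^{s-m}$.

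Such a cluster is rare. Given the first sample, the $j$-th further sample must fall within $\delta$ along the arc and within $\delta^j$ in each of the $d-1$ other directions. The probability is therefore $\delta^{\varphi(m)}$. Among $n$ samples, the tightest cluster has $\delta^{\varphi(m)}\approx1/n$, and its error is $n^{(m-s)/\varphi(m)}$. Maximizing over $m$ gives $n^{1/\kappa}$.

The difficulty is to rule out every other configuration. Samples may lie near conics or singular curves, fill thin boxes, or form clusters inside clusters. The next section treats all of these at once.

## 4 Conditioning of random point clusters

Let $H_\tau$ be the Sobolev space $H^{\tau+d/2}(\mathbb R^d)$, with norm
$$
\|f\|_\tau^2=\int(1+|\omega|^2)^{\tau+d/2}|\hat f(\omega)|^2\,d\omega .
$$
For a finite signed measure $a$, write $a(f)=\int f\,da$ and $\|a\|_{-\tau}=\sup_{\|f\|_\tau\le1}|a(f)|$. For distinct points $z=(z_1,\dots,z_N)$ in the unit ball $\mathbb B$, define
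$$
T(z)=\sup\big\{\|a\|_{-s}:\ a\text{ is supported on }z,\ \|a\|_{-\nu}\le1\big\}.
$$
By Hilbert space duality, the minimum $H_\nu$-norm interpolant of any $f\in H_s$ on $z$ has norm at most $T(z)\|f\|_s$.

**Theorem 4.** For every $N$ and every $1\le q<\kappa$, we have $\int_{\mathbb B^N}T(z)^q\,dz<\infty$.

The admissible range of $q$ does not shrink as $N$ grows. To prove this, we fix one coordinate $t_i$ of each point and the magnitudes of the weights of $a$. We then bound the volume available to each remaining coordinate.

For a matrix $M$, let $\mathcal D(M)=\det(\mathrm{Id}+M^\top M)^{1/2}$. By the Cauchy–Binet formula, $\mathcal D(M)^2$ is the sum of the squares of all minors of $M$, including the empty minor $1$.

**Lemma 5 (Volume inequality).** Fix $t\in[-1,1]^N$, numbers $A_1,\dots,A_N\ge1$ and $C_0>0$. Let $\mathcal Y$ be the set of $y\in[-1,1]^N$ for which some $a\in\mathbb R^N$ satisfies $A_i\le|a_i|\le2A_i$ for all $i$, and
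$$
\Big|\sum_i a_i\,t_i^j\,y_i^l\Big|\le C_0\qquad(0\le j<N,\ 0\le l\le N).
$$
Let $V=(A_it_i^j)_{0\le j<N,\,1\le i\le N}$. Then $\operatorname{vol}(\mathcal Y)\le C/\mathcal D(V)$, where $C$ depends only on $N$ and $C_0$.

If the weights $a$ were fixed, the linear conditions with $l=1$ would already give this bound. The lemma says that nothing is lost when the weights may depend on $y$. The reason is that differentiating the moments in $y$ shifts $l$ by one. The resulting Jacobian factor cancels the freedom in $a$.

## 5 Related work

**Kernels that are too smooth.** Narcowich, Ward and Wendland [8] bounded the interpolation error for targets outside the RKHS in terms of the mesh ratio of the design. We also split the target by frequency, as they do. Their estimates underlie the Gaussian process bounds in [12, 13, 15], and the recent analysis [10] also imposes a mesh-ratio condition. The closest work is [13], whose model we use.

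**Learning curves on random designs.** Part 1 of Corollary 2 agrees with the conjecture of [11] in the oversmoothed case. Random points are known to be optimal or nearly optimal for suitable recovery methods [5], and tuned ridge regression attains nearly optimal noiseless rates [7]. Inconsistency results such as [9] rely on label noise. Here the divergence comes from exact fitting alone.

**Geometry of clustered points.** Kunis and Nagel [6] studied how the geometry of deterministic clusters affects multivariate Vandermonde matrices. We need the probability of all ill-conditioned geometries together. Bounding volumes with Bézout's theorem is a classical technique [16], and differentiating a sum of point masses in its nodes is the idea of Terracini's lemma. Appendix B also uses Leja's greedy ordering and a Newton expansion like Kergin's [4].

## 6 Conclusion and future work

On random designs in dimension at least two, an overly smooth kernel does not change the exponent of the mean squared error. It does make the uniform and robust errors polynomially worse. Under the conditions in the last part of Theorem 1, the loss is determined exactly by a few samples on a short arc.

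**Future work.** Our bounds can differ when $\nu$ is not an integer and $\lfloor\nu\rfloor<2s+1$, and we do not determine the exponent in those cases. We also leave open the subpolynomial factors and the critical value $s=2d/(4d-1)$. The cases $d=1$ and $\nu\le1$ are not treated here.

## Appendix A. Proof of Lemma 5

Constants here depend only on $N$ and $C_0$. Let $M(y)$ have rows indexed by $(j,l)$, where $0\le j<N$ and $0\le l\le N$, and entries
$$
M(y)_{(j,l),i}=A_i\,t_i^j\,y_i^l/l! .
$$
Set $F(b,y)=M(y)b$ and
$$
\mathcal S=\big\{(b,y):\ \tfrac12\le|b_i|\le3,\ |y_i|\le1,\ \|F(b,y)\|_\infty\le C_0+1\big\}.
$$

**Step 1: Volume of the fibres.** Let $y\in\mathcal Y$ have witness $a$, and put $b^0_i=a_i/A_i$. If $|v|^2+|M(y)v|^2\le1/4$, then $(b^0+v,y)\in\mathcal S$. Computing the volume of this ellipsoid gives
$$
\operatorname{vol}\{b:(b,y)\in\mathcal S\}\gtrsim 1/\mathcal D(M(y)).\tag{1}
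$$

**Step 2: Area of the graph.** Let $G(b,y)=(b,y,F(b,y))$. By Cauchy–Binet,
$$
\mathcal D(DF)\le\sum_\pi|\det D(\pi\circ G)|,
$$
where $\pi$ ranges over the projections onto $2N$ coordinates.

Each $\pi\circ G$ is a polynomial map from $\mathbb R^{2N}$ to itself of degree at most $N+1$. By Bézout's theorem, every point has at most $(N+1)^{2N}$ preimages with nonzero Jacobian, whatever the coefficients are. Also, $G(\mathcal S)$ lies in a box of bounded size. The area formula therefore yields
$$
\int_{\mathcal S}\mathcal D(DF)\,db\,dy\lesssim1.\tag{2}
$$

**Step 3: Factoring the Jacobian.** Let $M^-$ consist of the rows of $M=M(y)$ with $l<N$. Separate the rows of $DF$ with $l=0$ from the others, and the $b$-columns from the $y$-columns. This gives
$$
DF=\begin{pmatrix}V&0\\ *&M^-\operatorname{diag}(b)\end{pmatrix}.
$$
Each product of a minor of $V$ and a minor of $M^-\operatorname{diag}(b)$ is a distinct minor of $DF$. Since $|b_i|\ge1/2$ on $\mathcal S$, we get $\mathcal D(DF)\gtrsim\mathcal D(V)\mathcal D(M^-)$.

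Every $y_i$ is a root of the monic polynomial $\prod_k(\,\cdot-y_k)$, whose coefficients are bounded. Thus the rows of $M$ with $l=N$ are bounded linear combinations of the rows of $M^-$. It follows that $M^\top M\preceq C(M^-)^\top M^-$, and hence
$$
\mathcal D(DF)\gtrsim\mathcal D(V)\,\mathcal D(M(y))\quad\text{on }\mathcal S.\tag{3}
$$

Insert (3) into (2), restrict to $y\in\mathcal Y$, and integrate over $b$ using (1). The result is $\mathcal D(V)\operatorname{vol}(\mathcal Y)\lesssim1$. ∎

## Appendix B. Proof of Theorem 4

Constants may depend on $N,d,s,\nu,q$ and on the parameter $\theta$ below. We write $a_i$ for the weight of $a$ at $z_i$.

**Step 1: Decomposition into scales.** For $\delta\in\{2^{-1},2^{-2},\dots\}$, define
$$
W_\delta(a)^2=\sum_{i,k}a_ia_k\,e^{-|z_i-z_k|^2/(2\delta^2)}=c_d\,\delta^d\int|\hat a(\omega)|^2e^{-\delta^2|\omega|^2/2}\,d\omega .
$$
For $\tau>0$ we have $\sum_\delta\delta^{2\tau+d}e^{-\delta^2|\omega|^2/2}\asymp(1+|\omega|^2)^{-\tau-d/2}$. Therefore $\|a\|_{-\tau}^2\asymp\sum_\delta\delta^{2\tau}W_\delta(a)^2$.

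Let $W_\delta^*(z)$ be the supremum of $W_\delta(a)$ over measures on $z$ with $\|a\|_{-\nu}\le1$. Then
$$
T\lesssim\sum_\delta\delta^sW_\delta^*,\qquad W_\delta^*\lesssim\delta^{-\nu}.\tag{4}
$$
We will show that, for every $\theta\in(0,1)$ and $W\ge1$,
$$
\operatorname{vol}\{z:W_\delta^*(z)>W\}\lesssim W^{-(1-\theta)}\,\Gamma^{-(d-1)},\qquad \Gamma:=\prod_{j\ge0}\max(1,W\delta^j).\tag{5}
$$

**Step 2: Choice of coordinates.** There are $c>0$ and a fixed finite set of unit vectors such that, for every $z$, one vector $v$ in the set satisfies
$$
|\langle v,z_i-z_k\rangle|\ge c|z_i-z_k|\quad\text{for all }i,k.
$$
Indeed, for small $c$ a uniformly random direction satisfies this with $2c$ with positive probability, and a $c$-net of the sphere then suffices.

By a union bound and a rotation, we may assume that $v$ is the first coordinate vector. Write $z_i=(t_i,y_i^{(1)},\dots,y_i^{(d-1)})$, so that $|z_i-z_k|\lesssim|t_i-t_k|$.

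Suppose $W_\delta^*(z)>W$, and choose $a$ with $\|a\|_{-\nu}\le1$ and $W_\delta(a)>W$. Multiplying a polynomial by a fixed smooth cutoff shows that
$$
|a(P)|\lesssim\text{the largest absolute coefficient of }P\qquad(\deg P\le2N).\tag{6}
$$
Let $A_i$ be the power of two with $A_i\le\max(1,|a_i|)<2A_i$. Define
$$
\Pi(t)=\min_i\prod_{k\ne i}|t_i-t_k| .
$$
Apply (6) to the polynomial $\prod_{k\ne i}(\,\cdot-t_k)$ in the first coordinate, and use $W_\delta(a)\le\sum_i|a_i|$. This gives
$$
A_i\lesssim1/\Pi(t),\qquad \Pi(t)\lesssim1/W.\tag{7}
$$

**Step 3: Proof that $\mathcal D(V)\gtrsim\Gamma$.** Order the points greedily. Given $i_1,\dots,i_j$, set
$$
L_j=\max_iA_i\prod_{k\le j}|t_i-t_{i_k}|,
$$
and for $j<N$ let $i_{j+1}$ be a maximizer. Then $L_N=0$ and $L_{j+1}\le2L_j$.

By Vandermonde's formula, $L_0\cdots L_{m-1}$ is the absolute value of a minor of $V$ for each $m\le N$. Taking the first $m$ with $L_m<1$ gives
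$$
\mathcal D(V)\gtrsim\prod_{j=0}^{N}\max(1,L_j).\tag{8}
$$

The RKHS of the Gaussian kernel with bandwidth $\delta$ contains a unit-norm function $g$ with $a(g)=W_\delta(a)$. The reproducing property gives $\|D^jg\|_\infty\lesssim\delta^{-j}$ for $j\le N$. Write
$$
g(x)=g(z_{i_1})+\sum_{\alpha=1}^d(x-z_{i_1})_\alpha\,g_\alpha(x),\qquad
g_\alpha(x)=\int_0^1\partial_\alpha g\big(z_{i_1}+u(x-z_{i_1})\big)\,du .
$$
The derivatives of $g_\alpha$ of order $k$ are bounded by those of $g$ of order $k+1$. Expand each $g_\alpha$ in the same way at $z_{i_2}$, and continue. After $j$ steps, with $0\le j\le N$, we obtain $g=P+\rho$. Here $P$ is a polynomial of degree less than $j$ with coefficients $O(\delta^{-j})$, and
$$
|\rho(x)|\lesssim\delta^{-j}\prod_{k\le j}|x-z_{i_k}| .
$$
Now apply $a$, using (6) and $|z_i-z_k|\lesssim|t_i-t_k|$. This yields
$$
W\delta^j\lesssim1+L_j\qquad(0\le j\le N).
$$
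In particular $W\delta^N\lesssim1$, so the factors of $\Gamma$ with $j>N$ have bounded product. Together with (8), this proves $\mathcal D(V)\gtrsim\Gamma$.

**Step 4: Proof of (5).** Fix $t$. By (7), the number of possible vectors $A$ is at most a constant times $\log^N(C/\Pi(t))\lesssim\Pi(t)^{-\theta/2}$. By Step 3, we need only consider those with $\mathcal D(V)\gtrsim\Gamma$, which is a condition on $(t,A)$ alone.

Replace each $a_i$ with $|a_i|<1$ by $1$. This changes the moments in Lemma 5 by at most $2N$. By (6), each of the $d-1$ vectors $y^{(k)}$ therefore lies in the set $\mathcal Y$ associated with $(t,A)$ and a fixed $C_0$. Lemma 5 and Fubini's theorem bound the volume in (5) by a constant times
$$
\Gamma^{-(d-1)}\int_{\{\Pi\lesssim1/W\}}\Pi^{-\theta/2}\,dt\ \lesssim\ \Gamma^{-(d-1)}W^{-(1-\theta)}\int_{[-1,1]^N}\Pi^{-1+\theta/2}\,dt .
$$
The last integrand is at most $\sum_i\prod_{k\ne i}|t_i-t_k|^{-1+\theta/2}$, which is integrable. This proves (5).

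**Step 5: Summation.** For $W=\delta^{-\mu}$, the right side of (5) is at most $\delta^{(1-\theta)\varphi(\mu)}$. Since $q<\kappa$, the continuous function $\varphi(\mu)-q(\mu-s)$ is positive on $[0,\nu]$. We can therefore choose $\theta>0$ such that
$$
(1-\theta)\varphi(\mu)-q(\mu-s)\ge\theta\qquad(0\le\mu\le\nu).
$$
Sum over the dyadic values $W\in[1,\delta^{-\nu}]$ and use the second part of (4). This gives
$$
\int(\delta^sW_\delta^*)^q\,dz\lesssim\delta^{sq}+\delta^\theta\log(1/\delta).
$$
The first part of (4) and Minkowski's inequality complete the proof. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Standard facts

The spectral assumptions give $\|f\|_K\asymp\|f\|_\nu$. They also give, for every compactly supported finite signed measure $\ell$,
$$
\operatorname{sd}\big(\ell(Z)\big)\asymp\sup_{\|f\|_s\le1}|\ell(f)|,\tag{9}
$$
where sd denotes the standard deviation.

For $h\le1$, let $\|f\|_{\tau,h}=\|f(h\,\cdot)\|_\tau$. A change of variables shows that
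$$
\|f\|_{\tau,h}^2=h^{2\tau}\int(h^{-2}+|\omega|^2)^{\tau+d/2}|\hat f(\omega)|^2\,d\omega .\tag{10}
$$
In particular, $\|f\|_\tau\le h^{-\tau}\|f\|_{\tau,h}$. Sobolev embedding gives $\|f\|_\infty\lesssim\|f\|_{\tau,h}$.

Fix a small $\eta>0$. Multiplicative constants may depend on $\eta$, but the constants in the exponents $O(\eta)$ do not. We use two length scales,
$$
h=n^{-(1+\eta)/d},\qquad \bar h=1/\lfloor n^{(1-\eta)/d}\rfloor .
$$

**Small balls.** Let $Q$ range over the balls of radius $h$ centered on the lattice $\frac{h}{2\sqrt d}\mathbb Z^d$. Let $\chi_Q$ be a smooth partition of unity supported in the concentric half-balls. Let $\tilde\chi_Q$ be smooth, supported in $Q$, and equal to one on the half-ball. We take both families to be scaled translates of fixed functions. Then
$$
\sum_Q\|\chi_Qf\|_{\tau,h}^2\lesssim\|f\|_{\tau,h}^2,\qquad
\Big\|\sum_Qv_Q\Big\|_{\tau,h}^2\lesssim\sum_Q\|v_Q\|_{\tau,h}^2\quad\text{if }\operatorname{supp}v_Q\subset Q.\tag{11}
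$$
These localization inequalities follow from the Leibniz rule for integer Sobolev orders, and by operator interpolation for the other orders.

Fix an integer $N>1/\eta$. The probability that some $Q$ contains more than $N$ samples is $O(h^{-d}(nh^d)^{N+1})=o(1)$. We work on the complementary event.

**Large cubes.** Partition $\Omega$ into cubes $B$ of side $\bar h$. With probability $1-o(1)$, every $u\in H_\nu$ satisfies
$$
\sum_B\sup_B|u|^2\lesssim\bar h^{2\nu}\|u\|_\nu^2+\sum_iu(x_i)^2.\tag{12}
$$
To see this, put $r=\nu+d/2$. The Bramble–Hilbert lemma [3] and Sobolev embedding give a polynomial $P$ of degree less than $\lceil r\rceil$ with
$$
\sup_B|u-P|\lesssim\bar h^\nu|u|_{H^r(B)}.
$$
Split each $B$ into a large fixed number of congruent subcubes. With probability $1-o(1)$, all subcubes contain a sample. Markov's inequality for polynomials then gives $\sup_B|P|\le2\max_{X\cap B}|P|$. Squaring and summing proves (12), since $\sum_B|u|^2_{H^r(B)}\lesssim\|u\|_\nu^2$.

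**Gaussian suprema.** Let $G$ be a continuous centered Gaussian field on $\Omega$. Suppose that $\operatorname{sd}(G(x)-G(x'))\le n^C|x-x'|^\alpha$ for fixed $C,\alpha>0$. Dudley's bound, the Borell–TIS inequality [1] and a union bound show that, with probability $1-o(1)$,
$$
\sup_B|G|\lesssim\sqrt{\log n}\,\Big(\sup_{x\in B}\operatorname{sd}G(x)+n^{-s/d}\Big)\quad\text{for all }B.\tag{13}
$$

### C.2 Proof of the upper bound in Theorem 1

Fix $q\in[2,\kappa)$.

**Step 1: Summing over clusters.** Let $T_Q$ be the value of $T$ at $X\cap Q$ after rescaling $Q$ to $\mathbb B$. Set $T_Q=0$ if $Q$ contains no sample. Theorem 4 gives
$$
\mathbb E\big[T_Q^q\,\mathbf 1\{|X\cap Q|\le N\}\big]\le\sum_{k=1}^N\binom nk(Ch^d)^k\int_{\mathbb B^k}T^q\lesssim nh^d .
$$
Only $O(h^{-d})$ balls meet $\Omega$. Thus, with probability $1-o(1)$,
$$
\sum_QT_Q^q\le n^{1+\eta}.\tag{14}
$$
We now condition on a design for which all the above events hold. Let $\sigma(x)$ be the conditional standard deviation of $(Z-IZ)(x)$.

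**Step 2: Bounding $\sigma$.** Let $\|f\|_s\le1$. Split $f=f_0+f_1$, where $f_0$ contains the frequencies $|\omega|\le1/h$. By (10),
$$
\|f_0\|_\nu\lesssim h^{s-\nu},\qquad\|f_1\|_\infty\lesssim\|f_1\|_{s,h}\lesssim h^s.\tag{15}
$$
Applying (12) to $f_0-If_0$ gives $\sup_\Omega|f_0-If_0|\lesssim n^{O(\eta)}h^s$. It remains to bound $If_1$.

Let $f_Q=\chi_Qf_1$. Take the minimum $\|\cdot\|_{\nu,h}$-norm interpolant of $f_Q$ on $X\cap Q$, and multiply it by $\tilde\chi_Q$. The resulting function $g_Q$ agrees with $f_Q$ on all of $X$ and satisfies
$$
\|g_Q\|_{\nu,h}\lesssim T_Q\|f_Q\|_{s,h}.
$$
It lies in a space of functions supported in $Q$ that has dimension at most $N$ and does not depend on $f$. Let $(v_{Q,k})_k$ be a $\|\cdot\|_{\nu,h}$-orthonormal basis of this space, and put
$$
w_Q(x)=\sum_k|Iv_{Q,k}(x)|^2 .
$$
We have $If_1=\sum_QIg_Q$. Hence Cauchy–Schwarz, (9), (11) and (15) yield
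$$
\sigma(x)^2\lesssim n^{O(\eta)}h^{2s}\Big(1+\sum_QT_Q^2w_Q(x)\Big).\tag{16}
$$

**Step 3: Bounding the weights.** For every $v\in H_\nu$, inequality (12) gives
$$
\sum_B\sup_B|v-Iv|^2\lesssim n^{O(\eta)}\|v\|_{\nu,h}^2 .
$$
First take $v=v_{Q,k}$, which is bounded and whose support meets $O(1)$ cubes $B$. Then take $v=\sum c_{Q,k}v_{Q,k}$ with $\sum c_{Q,k}^2=1$, which has $\|v\|_\infty\lesssim\|v\|_{\nu,h}\lesssim1$ by (11), and maximize over $c$. The two choices give, respectively,
$$
\sum_B\sup_Bw_Q\lesssim n^{O(\eta)}\quad\text{for each }Q,\qquad
\sum_Qw_Q(x)\lesssim n^{O(\eta)}\quad\text{for each }x\in\Omega .
$$
By Hölder's inequality,
$$
\Big(\sum_QT_Q^2w_Q\Big)^{q/2}\le\Big(\sum_Qw_Q\Big)^{q/2-1}\sum_QT_Q^qw_Q .
$$
Combining these bounds with (14) and (16), we obtain
$$
\sum_B\sup_B\sigma^q\lesssim n^{1-sq/d+O(\eta)}.\tag{17}
$$

**Step 4: From variance to risk.** The function $f_0+\sum_Qg_Q$ agrees with $f$ on $X$. Therefore $\|If\|_\nu\lesssim h^{s-\nu}(1+\max_QT_Q)\le n^C$. Both $H_s$ and $H_\nu$ embed in a Hölder space of positive order, so (9) shows that (13) applies to $Z-IZ$. With probability $1-o(1)$, inequality (17) thus holds with $|Z-IZ|$ in place of $\sigma$.

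The $\epsilon$-neighborhood of each $B$ has volume $O(n^{-\beta+\eta})$. Consequently,
$$
R_{q,\epsilon}(IZ)\lesssim n^{-s/d+(1-\beta)/q+O(\eta)},\qquad
R_{\infty,\epsilon}(IZ)\lesssim n^{-s/d+1/q+O(\eta)} .
$$
For $p\le q$, use $R_{p,\epsilon}\le R_{q,\epsilon}$. For $p>q$, use $R_{p,\epsilon}\le R_{q,\epsilon}^{q/p}R_{\infty,\epsilon}^{1-q/p}$. In both cases the exponent is $-s/d+e(q)+O(\eta)$. Letting $\eta\downarrow0$ and $q\uparrow\kappa$ completes the proof. ∎

### C.3 Proof of Proposition 3

Let $\|f\|_s\le1$, split $f$ as above, and set $g=I_\lambda f$. Each $Q$ contains at most $N$ samples, so (11) and (15) give $\sum_if_1(x_i)^2\lesssim h^{2s}$. Comparing $g$ with $f_0$ in the ridge objective shows that
$$
\sum_i(g-f)(x_i)^2+\lambda\|g\|_K^2\lesssim n^{-2s/d+O(\eta)} .
$$
Apply (12) to $g-f_0$ and use (15). This gives $\sup_\Omega|g-f|\lesssim n^{-s/d+O(\eta)}$. We also have $\|g\|_\nu\le n^C$. The claim follows from (9) and (13), since the uniform error dominates every $R_{p,\epsilon}$. ∎

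## Appendix D. Proof of the lower bound in Theorem 1

Fix $\mu\in[1,\nu)$ with $\mu>s$. Let $m=\lceil\mu\rceil$ and $\kappa_\mu=\psi(\mu)/(\mu-s)$. Since $\psi$ is left-continuous, it suffices to prove the bound with $\kappa_\mu$ in place of $\kappa'$.

**Step 1: Aligned clusters.** In this appendix, choose $h\asymp n^{-1/d}$ so that $\Omega$ is partitioned into cells of side $4h$. Identify each cell with $[-2,2]^d$ by translation and scaling, and write points as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$.

Let $\delta\le\delta_0$, where $\delta_0$ is a small constant. Call a cell *aligned* if it contains exactly $m+1$ samples $z_k=(t_k,y_k)$, and they satisfy the following conditions.

- We have $t_1\in[0,\frac12]$, and $t_k-t_1\in[2k\delta,(2k+1)\delta]$ for $2\le k\le m+1$.
- For $k\le m$ we have $y_k=\gamma(t_k)$, where $\gamma(t)=\sum_{j=1}^mc_j\prod_{i<j}(t-t_i)$ for some $c_j\in[0,\frac12]^{d-1}$.
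- We have $y_{m+1}-\gamma(t_{m+1})\in[\delta^\mu,2\delta^\mu]^{d-1}$.

These samples, and the arc of $\gamma$ over $[t_1,t_{m+1}]$, lie in $[-1,1]^d$. In each of the $d-1$ coordinates, the map from $(c_j)$ to $(y_k)_{k\le m}$ is triangular with determinant of order $\delta^{m(m-1)/2}$. The set of aligned configurations therefore has volume of order $\delta^{\psi(\mu)}$.

Let $\pi_B=O(1/n)$ be the probability that one sample falls in the cell $B$. Let $J_B$ be the probability that $m+1$ given samples, in a given order, form the pattern in $B$. With $(n)_k$ denoting the falling factorial,
$$
p_B:=\mathbb P(B\text{ is aligned})=(n)_{m+1}J_B(1-\pi_B)^{n-m-1}\asymp\delta^{\psi(\mu)} .
$$
Two distinct cells are both aligned with probability
$$
(n)_{2m+2}J_BJ_{B'}(1-\pi_B-\pi_{B'})^{n-2m-2}\le(1+O(1/n))\,p_Bp_{B'} .
$$
By Chebyshev's inequality, any given collection of $L$ cells with $L\delta^{\psi(\mu)}\to\infty$ contains at least $cL\delta^{\psi(\mu)}$ aligned cells with probability $1-o(1)$.

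**Step 2: An aligned cell amplifies a bump.** Let $B$ be aligned. Let $f$ be a scaled copy of a fixed smooth bump, with height one and radius $\delta h/2$, centered at the sample $z_{m+1}$. It vanishes at all other samples, and (10) gives $\|f\|_s\lesssim(\delta h)^{-s}$. Let $U$ denote $If$ in the coordinates of the cell.

Take a smooth cutoff $\chi$ that is supported in $(-2,2)^d$ and equals one on $[-1,1]^d$. The function
$$
\chi(t,y)\,\frac{y^{(1)}-\gamma^{(1)}(t)}{y^{(1)}_{m+1}-\gamma^{(1)}(t_{m+1})}
$$
has the same sample values as $f$. In cell coordinates, its $H_\nu$ norm is $O(\delta^{-\mu})$. Minimality of $If$ and (10) give $\|If\|_\nu\lesssim h^{-\nu}\delta^{-\mu}$. Rescaling the seminorm of order $r=\nu+d/2$, we get
$$
|U|_{H^r([-2,2]^d)}\lesssim\delta^{-\mu}.\tag{18}
$$

On the other hand, $G(t)=U(t,\gamma(t))$ vanishes at $t_1,\dots,t_m$. By Rolle's theorem, each of $G,G',\dots,G^{(m-1)}$ has a zero in $[t_1,t_{m+1}]$, an interval of length $O(\delta)$. The last of these functions is Hölder of order $\mu-m+1$, with constant $O(\|U\|_{C^\mu})$, where the norm is taken on the cell. Integrating $m-1$ times gives $|G(t_{m+1})|\lesssim\delta^\mu\|U\|_{C^\mu}$.

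Since $\mu\ge1$, we also have $|U(z_{m+1})-G(t_{m+1})|\lesssim\delta^\mu\|U\|_{C^\mu}$. As $U(z_{m+1})=1$, it follows that
$$
\|U\|_{C^\mu}\gtrsim\delta^{-\mu}.\tag{19}
$$

Because $\mu<\nu$, the embedding of $H^r$ in $C^\mu$ on the cell is compact. Ehrling's lemma gives, for every $\theta>0$,
$$
\|U\|_{C^\mu}\le\theta\,|U|_{H^r}+C_\theta\|U\|_{L^1}.
$$
For small $\theta$, inequalities (18) and (19) imply $\|U\|_{L^1}\gtrsim\delta^{-\mu}$. Since $|f|\le1$ and $\delta_0$ is small, we conclude that
$$
\frac1{|B|}\int_B|f-If|\gtrsim\delta^{-\mu}.\tag{20}
$$

**Step 3: From the bump to the target.** Given $X$, the variable
$$
\frac1{|B|}\int_B\operatorname{sign}(f-If)\,(Z-IZ)
$$
is a centered Gaussian. By (9) and (20), its standard deviation is at least $ch^s\delta^{s-\mu}$. Hence, with conditional probability $1-O(1/\log n)$,
$$
\frac1{|B|}\int_B|Z-IZ|\ \ge\ \Lambda:=\frac{h^s\delta^{s-\mu}}{\log n}.\tag{21}
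$$
Call a cell *bad* if it satisfies (21). A bad cell contains a point where the error is at least $\Lambda$.

**Step 4: Choice of $\delta$.** We obtain the two terms of $e(\kappa_\mu)$ separately. Let $\eta>0$ be small.

*The term $1/\kappa_\mu-\beta/p$.* Choose $\delta^{\psi(\mu)}=n^{-1+\eta}$. With probability $1-o(1)$ there is an aligned cell, and the first one in a fixed ordering is bad. If $\epsilon>0$, the test points within $\epsilon$ of its worst point have volume at least $cn^{-\beta}$. If $\epsilon=0$, apply Hölder's inequality to (21). In both cases,
$$
R_{p,\epsilon}(IZ)\gtrsim n^{-\beta/p}\Lambda=n^{-s/d+(1-\eta)/\kappa_\mu-\beta/p-o(1)} .
$$

*The term $(1-\beta)/\kappa_\mu$ for $\beta<1$.* Choose $\delta^{\psi(\mu)}=n^{-(1-\beta)+\eta}$. Partition $\Omega$ into congruent cubes with diameter between $c\epsilon$ and $\epsilon$. Each contains at least $cn^{1-\beta}$ cells. By Steps 1 and 3, each contains a bad cell with probability $1-o(1)$, uniformly over the cubes. By Markov's inequality, at least half of them do so with probability $1-o(1)$. Then
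$$
R_{p,\epsilon}(IZ)\ge R_{1,\epsilon}(IZ)\ge\Lambda/2=n^{-s/d+(1-\beta-\eta)/\kappa_\mu-o(1)} .
$$

*The same term for $\beta=1$.* Choose $\delta=\delta_0$. With probability $1-o(1)$, a constant fraction of all cells are aligned and, by Markov's inequality, at least half of those are bad. Thus $R_{p,\epsilon}(IZ)\ge R_{1,0}(IZ)\gtrsim n^{-s/d}/\log n$.

Letting $\eta\downarrow0$ and optimizing over $\mu$ completes the proof. ∎
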